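# How Little Cryptography Defeats Membership Queries?

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Angluin and Kharitonov: if quadratic residuosity, RSA inversion, or the factoring of Blum integers is intractable, then boolean formulas, constant depth threshold circuits, $3\mu$-formulas, finite unions and intersections of DFAs, 2-way DFAs, NFAs and CFGs cannot be predicted in polynomial time with membership queries.

We show directly that a predictor for any of these classes factors *every* integer. The proof uses no cryptosystem, pseudorandom generator, hard-core bit or hybrid argument. We give the predictor a function with one wrong value, and its correction of that value reveals a factor. The same device also removes the signature scheme from the companion result on CNF and DNF formulas.

## 1 Introduction

A learner sees classified random examples of an unknown concept and must then classify a fresh one. With *membership queries* it may also ask, beforehand, about strings of its own choice. Queries make hardness more difficult to prove, since a reduction must be able to answer every question and still gain something from the final prediction.

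Kearns and Valiant [7] proved that formulas, threshold circuits and automata are cryptographically hard to predict without queries. Angluin and Kharitonov [2] allowed queries and obtained the theorem quoted in the abstract (their Corollary 7). They first observe that a predictor for a decryption function is a chosen ciphertext attacker (their Theorem 6). The weight of their proof then falls on the cryptosystem of Naor and Yung [14] and the non-interactive zero-knowledge proofs inside it.

Two shorter routes are known. Kharitonov [8] uses the Blum–Blum–Shub generator [5], whose security under factoring rests on a bit security theorem [1]. Naor and Reingold [12] construct pseudorandom functions of constant threshold depth from the values $g^{\prod_i a_{i,x_i}} \bmod N$. They combine a hybrid argument, the Goldreich–Levin theorem, and a reduction of Biham, Boneh and Reingold [4] from factoring Blum integers to the generalized Diffie–Hellman problem.

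This last line of work is the closest to ours. From it we take the product in the exponent, and the idea of a reduction that knows all values but one. As we recall, Naor and Reingold [11] also remark that the full value of their function is unpredictable at a random point. The reduction of [4] prepares its base by repeated squaring and simulates exponents that it cannot compute, namely integers shifted by $1/2$ modulo an unknown order.

Our reduction simply evaluates

$$G(x)=u^{(a_1+x_1)(a_2+x_2)\cdots(a_n+x_n)} \bmod N$$

for random integers $a_i$ of its own choosing. The exponent is odd at exactly one point of $\{0,1\}^n$. We ask the predictor for the value there and take a gcd. The analysis is an application of the Chinese remainder theorem, and it does not require $N$ to be a Blum integer. Apart from elementary number theory, the main theorem uses only the two textbook facts about threshold circuits stated in Section 2.1.

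## 2 Preliminaries

### 2.1 Representations of concepts

We use the notation of [2]. A concept is a set of binary strings, and its size is the length of its shortest name in the representation at hand. The representations are:

- $\mathcal C_{BF}$, formulas over AND, OR and NOT, and $\mathcal C_{3\mu}$, those in which no variable occurs more than three times;
- $\mathcal C_{TC^0,d}$, threshold circuits of depth at most $d$;
- $\mathcal C_{\cup DFA}$ and $\mathcal C_{\cap DFA}$, finite unions and intersections of DFAs;
- $\mathcal C_{2DFA}$, $\mathcal C_{NFA}$ and $\mathcal C_{CFG}$, 2-way DFAs, NFAs and context-free grammars.

A formula or circuit on $n$ variables represents a subset of $\{0,1\}^n$. Call a family of functions *shallow* if it has threshold circuits of polynomial size and constant depth. The circuits need only exist; we never construct them. A composition of two shallow families is shallow, and any function of logarithmically many bits is shallow by table lookup. We use two standard facts [6, 19].

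1. Adding $m$ integers of $m$ bits is shallow, as are subtracting and comparing two such integers.
2. For fixed $d$, a threshold circuit of depth $d$ has an equivalent formula that is at most polynomially larger.

### 2.2 Prediction with membership queries

A *pwm-algorithm* receives a size bound $s$, a length bound $n$ and an accuracy $\epsilon$. It may make membership queries to the target concept and draw classified examples from a distribution $D$. It then requests one more element from $D$ and, with no further oracle calls, guesses its classification.

A representation is *polynomially predictable with membership queries* if some pwm-algorithm runs in time polynomial in $s,n,1/\epsilon$ and errs with probability at most $\epsilon$, for every target of size at most $s$ and every $D$ on strings of length at most $n$.

Such an algorithm can correct one randomly placed mistake.

**Lemma 1** *Suppose that, on target $c$ and the uniform distribution on a set $S$, algorithm $A$ takes at most $t$ steps and errs with probability at most $\epsilon$. Choose $z$ uniformly from $S$. Run $A$ on this distribution for at most $t$ steps, with $z$ as the element to predict, classifying $z$ arbitrarily and all other strings correctly. Then $A$ fails to output $c(z)$ with probability at most $\epsilon+t/|S|$.*

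*Proof.* Compare the run with one that has the same random choices and also classifies $z$ correctly. In that run, the at most $t$ strings classified before $z$ is revealed are independent of $z$. They include $z$ with probability at most $t/|S|$, and otherwise the two runs coincide. Q.E.D.

## 3 One reduction for all the representations

It is enough to consider threshold circuits under the uniform distribution.

**Lemma 2** *Fix $d$. Suppose one of $\mathcal C_{TC^0,d}$, $\mathcal C_{BF}$, $\mathcal C_{3\mu}$, $\mathcal C_{\cup DFA}$, $\mathcal C_{\cap DFA}$, $\mathcal C_{2DFA}$, $\mathcal C_{NFA}$, $\mathcal C_{CFG}$ is polynomially predictable with membership queries. Then a polynomial time pwm-algorithm predicts $n$-input threshold circuits of depth at most $d$ under the uniform distribution on $\{0,1\}^n$.*

The idea is to repeat the input, following Pitt and Warmuth [15], and to make the concept check the repetition, following [2]. A single encoding serves for all the classes. The proof is in Section 7.1.

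## 4 Membership queries and factoring

Let $N$ be an odd $n$-bit integer with at least two distinct prime factors. Let $r$ be the largest odd divisor of $\varphi(N)=|\mathbb Z_N^*|$. The factoring algorithm does not know $r$.

We shall define two functions of $x\in\{0,1\}^n$ from a random vector $a$. The first, $G$, is easy to evaluate. The second, $F$, depends only on $a \bmod r$. They differ at one point, which depends only on $a\bmod 2$. Since $r$ is odd, $F$ reveals essentially nothing about where that point is. A predictor trained on $G$ will therefore output the value of $F$ there.

### 4.1 Two functions that differ at one point

Call $u\in\mathbb Z_N^*$ *good* if $w=u^r$ satisfies $w^2=1$ and $w\ne\pm1$. In that case $N$ divides $(w-1)(w+1)$ but neither factor, so $\gcd(w-1,N)$ is a nontrivial factor of $N$. Good elements are easy to guess, by a standard argument going back to Miller [10].

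**Lemma 3** *There is a $k$ with $0\le k<n$ such that $y^{2^k}$ is good for at least half of all $y\in\mathbb Z_N^*$.*

Let $u$ be good, and put $v=uw$. Since $r$ is odd, $v^r=w\cdot w^r=1$. For nonnegative integers $a_1,\dots,a_n$, define

$$E(x)=\prod_{i=1}^n(a_i+x_i),\qquad G(x)=u^{E(x)}\bmod N,\qquad F(x)=v^{E(x)}\bmod N.$$

Let $z\in\{0,1\}^n$ be the unique point at which every $a_i+z_i$ is odd. As $u=vw$ and $w^2=1$,

$$G(x)=F(x)\quad\text{for }x\ne z,\qquad G(z)\equiv wF(z)\pmod N. \tag{1}$$

Since $F(z)$ is a unit, $\gcd(G(z)-F(z),N)=\gcd(w-1,N)$ is a nontrivial factor of $N$.

For a small example with only two variables, take $N=21$, $u=2$ and $a=(1,2)$, so that $r=3$, $w=8$ and $v=16$. At the points $00,01,10,11$, the values of $G$ are $4,8,16,1$ and those of $F$ are $4,1,16,1$. The disagreement gives $\gcd(8-1,21)=7$.

### 4.2 Representing the target

The function $F$ is a composition of two modular products of selected constants. The method of Beame, Cook and Hoover [3], adapted to threshold circuits by Reif and Tate [16], therefore gives the following.

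**Lemma 4** *There are an absolute constant $d_0$ and a polynomial $s(n)$ such that, for all $N$, good $u$ and $a$, every bit of $F$ has a threshold circuit of depth at most $d_0$ and size at most $s(n)$.*

Lemmas 3 and 4 are proved in Section 7.2.

### 4.3 The main theorem

**Theorem 5** *Let $d\ge d_0$. If any of $\mathcal C_{TC^0,d}$, $\mathcal C_{BF}$, $\mathcal C_{3\mu}$, $\mathcal C_{\cup DFA}$, $\mathcal C_{\cap DFA}$, $\mathcal C_{2DFA}$, $\mathcal C_{NFA}$, $\mathcal C_{CFG}$ is polynomially predictable with membership queries, then all integers can be factored in randomized polynomial time.*

The proof, in Section 7.3, applies Lemma 1 to each bit of $F$. Given the factors of a modulus, one can test quadratic residuosity and compute RSA decryption exponents in polynomial time. We therefore recover the theorem of [2], for any distribution of moduli.

**Corollary 6** *If at least one of testing quadratic residuosity, inverting RSA, and factoring Blum integers is intractable, then none of the representations in Theorem 5 is polynomially predictable with membership queries.*

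## 5 Membership queries and hash trees

This section is not needed for the main theorem. Angluin and Kharitonov also show, by signing examples, that queries do not help with CNF or DNF formulas. Lemma 1 lets us dispense with signatures. We draw a large sample once, hide the element to predict in it, and confine the learner to that sample with a hash tree [9, 13].

Here we still rely on Rompel's theorem [17], which also underlies the signatures used in [2], and we do not simplify it. In nonuniform form it reads as follows.

> If some one-way function is secure against polynomial size circuits, then there is a polynomial time family $h_k:\{0,1\}^{2\lambda}\to\{0,1\}^\lambda$, with random keys $k$ of polynomial length, that has this property. For every polynomial $p$, all large $\lambda$, every $y\in\{0,1\}^{2\lambda}$ and every circuit $B$ of size at most $p(\lambda)$,
> $$\Pr_k[\,B(k)\ne y\text{ and }h_k(B(k))=h_k(y)\,]<1/p(\lambda).$$

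**Theorem 7** *Assume such a one-way function exists. If CNF formulas are polynomially predictable with membership queries, then they are polynomially predictable without them. The same holds for DNF formulas.*

The proof is in Section 7.4. It does not need the bound on the complexity of the distribution imposed in the conference version of [2].

## 6 Additional remarks

We avoid hard-core bits because the predictor's accuracy is ours to choose. With error $1/(4n)$ per bit, a union bound recovers the whole of $F(z)$. In the distribution-free model, Schapire's boosting theorem [18] extends Theorem 5 to weak prediction.

For formulas and threshold circuits, our proof uses the predictor only on the uniform distribution. Kharitonov [8] excludes even *weak* prediction on that fixed distribution. This further statement is not part of the theorem of [2], and we do not reprove it.

## 7 Proofs

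### 7.1 The reduction

*Proof of Lemma 2.* For threshold circuits there is nothing to prove. Otherwise, by Fact 2, the target is computed by a formula $\phi$ with at most $L$ leaves, where $L$ is a known polynomial in $s$ and $n$. Push all negations to the leaves. Writing $x^L$ for $L$ copies of $x$, let

$$R=\{x^L:x\in\{0,1\}^n\},\qquad P=\{x^L:\phi(x)=1\}.$$

It suffices to show that the class represents $P$, or else that it represents $P\cup\overline R$, in size polynomial in $L$ and $n$. For then we run its predictor with every example $x$ replaced by $x^L$. We answer a query $x^L$ by querying $x$. We answer a query outside $R$ with $0$ in the first case and $1$ in the second.

Let $y_{k,i}$ denote bit $i$ of block $k$ in a string of length $Ln$. If the $k$th leaf of $\phi$ from the left reads $x_i$, make it read $y_{k,i}$. This gives a read-once formula $\phi'$ with $\phi'(x^L)=\phi(x)$.

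*Formulas.* The set $P$ is represented by the $3\mu$-formula

$$\phi'\wedge\bigwedge_{k,i}(\neg y_{k,i}\vee y_{k+1,i}),$$

where $k+1$ is taken cyclically.

*Automata and grammars.* Evaluate $\phi'$ from left to right, skipping the remaining arguments of a gate as soon as its value is known. The current leaf and its value determine either the answer or the next leaf to inspect, which lies in a later block. So a polynomial size DFA $M_0$ accepts exactly the strings of length $Ln$ that satisfy $\phi'$. It stores the input position and either the next leaf or the answer.

For $1\le i\le n$, a DFA $M_i$ storing the position and one bit checks that the length is $Ln$ and that $y_{1,i}=\dots=y_{L,i}$. Identifying machines with their languages,

$$P=M_0\cap M_1\cap\dots\cap M_n,\qquad P\cup\overline R=M_0\cup\overline{M_1}\cup\dots\cup\overline{M_n}.$$

A 2-way DFA accepts the intersection by running the machines in turn, rewinding between them. An NFA accepts the union by guessing a machine, and this NFA converts to a right-linear grammar of polynomial size. Q.E.D.

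### 7.2 Good elements and shallow circuits

*Proof of Lemma 3.* The homomorphism $y\mapsto y^{2^kr}$ is nontrivial for $k=0$, since it fixes $-1$. It is trivial for $k\ge n$, since then $\varphi(N)$ divides $2^kr$. Take the largest $k$ for which it is nontrivial. All its values are then square roots of $1$.

Some $y$ has an image different from $1$ modulo a maximal prime power $q$ dividing $N$. The unit congruent to $y$ modulo $q$ and to $1$ modulo $N/q\ge3$ has an image other than $\pm1$. Hence the units with image $\pm1$ form a proper subgroup, which contains at most half of $\mathbb Z_N^*$. Q.E.D.

*Proof of Lemma 4.* Let $e_0,\dots,e_{n-1}$ be the bits of $\prod_i(a_i+x_i)\bmod r$. Since $v^r=1$,

$$F(x)=\prod_j \bigl(v^{2^j}\bigr)^{e_j}\bmod N.$$

Thus $F$ is a composition of two maps of the form $x\mapsto\prod_{i=1}^n c_{i,x_i}\bmod M$, with constants $0\le c_{i,b}<M<2^n$. For completeness we recall why such maps are shallow, with bounds independent of the constants [3, 16].

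A sum of $m$ residues modulo a fixed $Q$ is shallow by Fact 1. Add them, subtract $0,Q,\dots,(m-1)Q$ in parallel, and select the result in $[0,Q)$.

Let $\Pi=\prod_i c_{i,x_i}<2^{n^2}$, and let $Q>\Pi$ be the product of the first $n^2$ primes. Each such prime $p$ has $O(\log n)$ bits. If $p$ divides a selected constant, then $\Pi\bmod p=0$. Otherwise $\Pi\bmod p$ is determined by the sum of the discrete logarithms modulo $p$ of the selected constants, a number of $O(\log n)$ bits. A table therefore gives the residue modulo $Q$ that is congruent to $\Pi$ modulo $p$ and to $0$ modulo $Q/p$. The sum of these residues modulo $Q$ is $\Pi$. Finally, add modulo $M$ the constants $2^j\bmod M$ for which bit $j$ of $\Pi$ is $1$. Q.E.D.

### 7.3 Factoring and membership queries

*Proof of Theorem 5.* Let $A$ be the predictor of Lemma 2, run with size bound $s(n)$, length $n$ and accuracy $1/(4n)$. Let $t=t(n)$ be a polynomial bound on its running time.

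**The algorithm Split.** On inputs $N$ and $u$:

1. Choose $a_1,\dots,a_n$ independently and uniformly from $\{0,\dots,4^n-1\}$. Let $z_i=(a_i+1)\bmod 2$.
2. For each $j=0,\dots,n-1$, run $A$ for at most $t$ steps with uniformly random examples. Classify each example or query $x$ by bit $j$ of $G(x)$, and give $z$ as the element to predict. Let $Y$ be the integer whose bits are the $n$ predictions, using $0$ for an unfinished run.
3. Output $\gcd(G(z)-Y,N)$.

The exponent $E(x)$ has $O(n^2)$ bits, so Split runs in polynomial time. Suppose $u$ is good. By Section 4.1, Split finds a nontrivial factor whenever $Y=F(z)$.

Let $K$ be the largest multiple of $2r$ not exceeding $4^n$. Since $2r\le\varphi(N)<2^n$, all the $a_i$ are below $K$ except with probability at most $n2^{-n}$. Condition on this event. Then $a\bmod 2r$ is uniform, so by the Chinese remainder theorem $a\bmod r$ and $a\bmod 2$ are uniform and independent.

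Now condition also on $a\bmod r$. This fixes $F$, because $v^r=1$, and leaves $z$ uniform on $\{0,1\}^n$. By Lemma 4, bit $j$ of $F$ is a legal target for $A$. By (1), the $j$th run classifies every point other than $z$ according to this target. So Lemma 1 applies to each run, and altogether

$$\Pr[Y\ne F(z)]\le \frac n{2^n}+n\left(\frac1{4n}+\frac t{2^n}\right)\le\frac12$$

for all large $n$.

To split $N$, choose $y$ uniformly from $\{1,\dots,N-1\}$. If $\gcd(y,N)>1$ we are done. Otherwise run Split with $u=y^{2^k}\bmod N$ for each $k=0,\dots,n-1$. By Lemma 3, we find a nontrivial factor with probability at least $1/4$, and repetition makes failure exponentially unlikely. Small numbers, even numbers, primes and perfect powers are handled in polynomial time in the usual way. Recursing on the factors gives the complete factorization. Q.E.D.

### 7.4 Hash trees and membership queries

*Proof of Theorem 7.* Let $A$ be the given pwm-algorithm. Put $\lambda=\max(s,n+1,\lceil1/\epsilon\rceil,\lambda_0)$, where $\lambda_0$ is a large constant. Pad each example with $10\cdots0$ to length $\lambda$. The target $\phi$ remains a CNF or DNF formula of polynomial size. On strings of one length, negation exchanges the two classes, so we treat only CNF.

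Place $m=2^d$ examples, with $1\le d\le\lambda$, at the leaves of a complete binary tree. Choose an independent hash key for each level, and label each internal node by the hash of its children's labels. A *path* consists of a leaf index, an example $x$, and $d$ sibling labels. It is *valid* if hashing upward, in the order prescribed by the index, gives the label of the root. A polynomial size circuit containing the keys and the root label checks this.

A *certificate* is a valid path followed by the values of all gates of this circuit. The certificates are the satisfying assignments of a CNF formula that checks each gate. Let $\phi'$ be its conjunction with $\phi(x)$. The size of $\phi'$ and its number of variables are bounded by a polynomial in $\lambda$ that does not depend on $m$. Hence so is the time $t$ that $A$ takes on $\phi'$ with accuracy $1/(3\lambda)$. Let $m$ be the least power of two with $m\ge3\lambda t$. Then $d\le\lambda$ if $\lambda_0$ is large.

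**The algorithm.** Request $m-1$ classified examples and the element to predict. Insert the latter at a uniformly random position $z$, and build the tree. Let $w_i$ be the certificate read off the tree for leaf $i$. Run $A$ for at most $t$ steps on the uniform distribution over $w_1,\dots,w_m$. Classify each $w_i$ with $i\ne z$ by its known label, and all other strings by $0$. Return the prediction of $A$ for $w_z$.

The leaves are independent and identically distributed, so $z$ is independent of the tree. If all strings other than $w_z$ were classified according to $\phi'$, Lemma 1 would bound the error by $1/(3\lambda)+t/m\le2/(3\lambda)$. Our run departs from such a run only if $A$ queries a certificate outside $\{w_1,\dots,w_m\}$.

Compare such a certificate with the $w_i$ that has the same index. Their paths differ but reach the same root label. At the highest node where their hash inputs differ, the outputs agree, which is a collision.

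Suppose this happens with probability greater than $1/(3\lambda)$. Then it happens at some particular node with probability greater than $1/(3\lambda m)$. By averaging, we keep this bound while fixing the examples, their classifications and all random choices except the key of that node's level. The tree's hash input at the node depends only on the examples and lower keys, so it is now a fixed string. The simulation becomes a circuit, of size polynomial in $\lambda$ regardless of $\phi$ and $D$, that finds a collision with this string. For large $\lambda_0$ this contradicts Rompel's theorem. The total error is therefore at most $1/\lambda\le\epsilon$. Q.E.D.
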